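\documentclass[11pt]{article}
\usepackage{a4,parskip,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lmax}{\Lambda_{\max}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\centerline{\Large Sharp bounds for the noisy Lasso}
\centerline{\Large with an unstretched compatibility constant}
\vskip .1in
\centerline{Claude. Autonomous unpublished manuscript}

{\bf Abstract} Without noise, the prediction error of the Lasso is bounded in
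terms of the compatibility constant $\hat\phi^2(S)$ with stretching factor
$L=1$. We study what this constant implies under Gaussian noise, for fixed
designs with columns of length one. We prove that
$1-\hat\phi^2(L,S)\le L^2(1-\hat\phi^2(S))$ for all $L\ge1$, and that this is
asymptotically attained. Suppose next that $\hat\phi(S)$ stays away from zero,
that the noiseless bound is attained up to constants, and that the tuning
parameter is $A\sqrt{2\log p/n}$ with $A>1$ fixed. Then the noiseless error is
the leading term of the noisy error whenever the largest eigenvalue of the Gram
matrix is $p^{o(1)}$. The earlier eigenvalue condition was $o(\log p)$, and no
fixed power of $p$ suffices. Finally, suppose only that $\hat\phi(S)\ge\phi$ and
$|S|=s$. The best tuning parameter that does not depend on the response then has
worst-case risk of order $\min\{1,\ s\log p/(n\phi^6)\}$, with a sixth power in
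place of the familiar square. Here the lower bound assumes that $\phi\le1/8$,
$s\ge\phi^{-2}$ is even, $p\ge(s/\phi^2)^6$ and $n\ge s\log p/\phi^2$.

\section{Introduction}

Consider the model $Y=X\beta^0+\epsilon$, where $X\in\R^{n\times p}$ is fixed,
$p\ge2$, and $\epsilon\sim{\cal N}(0,I/n)$. The vector $\beta^0$ vanishes
outside a set $S$ of size $s\ge1$. For a non-random $\lambda>0$, the noisy and
the noiseless Lasso are
\begin{align*}
\hat\beta&\in\arg\min_\beta\ \{\|Y-X\beta\|_2^2+2\lambda\|\beta\|_1\},\\
\beta^*&\in\arg\min_\beta\ {\cal L}(\beta),\qquad
{\cal L}(\beta):=\|X(\beta-\beta^0)\|_2^2+2\lambda\|\beta\|_1 .
\end{align*}
The vectors $X\hat\beta$ and $X\beta^*$ do not depend on the choice of the
minimizers. We call
$$R:=\EE\|X(\hat\beta-\beta^0)\|_2^2,\quad B:=\|X(\beta^*-\beta^0)\|_2^2,\quad
V:=\EE\|X(\hat\beta-\beta^*)\|_2^2$$
the risk, the bias and the estimation error. Note that
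$|\sqrt R-\sqrt B|\le\sqrt V$. The noise level is $\lambda_0:=\sqrt{2\log p/n}$.

\begin{definition}
The compatibility constant with stretching factor $L\ge1$ is
$$\hat\phi^2(L,S):=\min\{s\|X\beta\|_2^2:\ \|\beta_S\|_1=1,\
\|\beta_{-S}\|_1\le L\}.$$
The unstretched constant is $\hat\phi^2(S):=\hat\phi^2(1,S)$.
\end{definition}

Our starting point is van de Geer (2017). That note has the bound
$B\le\lambda^2s/\hat\phi^2(S)$, together with designs attaining it. It passes to
the noisy case through its Theorem 2.1: if $\lambda$ exceeds the noise level by
a fixed factor, then
\begin{equation}\label{old}
\|X(\hat\beta-\beta^*)\|_2^2={\cal O}_{\PP}\Bigl(
\frac{\Lmax(\hat\Sigma)}{n\lambda^2}\,B+\frac1n\Bigr),
\end{equation}
where $\Lmax(\hat\Sigma)$ is the largest eigenvalue of $\hat\Sigma:=X^TX$. So
for $\lambda\asymp\lambda_0$ the bias dominates, and no stretching is needed,
provided that $\Lmax(\hat\Sigma)=o(\log p)$.

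We ask how far this can be improved using the same two quantities,
$\hat\phi(S)$ and $\Lmax(\hat\Sigma)$. The key is that for normalized columns
some stretching comes for free: $\hat\phi(L,S)>0$ as long as
$L^2(1-\hat\phi^2(S))<1$, whatever $n$, $p$ and $s$ are. From this we obtain a
bound for $V$ in which, when $\hat\phi(S)$ stays away from zero, the eigenvalue
may be as large as $p^{o(1)}$. We also obtain a bound for $R$ without any
eigenvalue condition. It requires a tuning parameter of order
$\lambda_0/\hat\phi^2(S)$, and so it contains the sixth power of
$1/\hat\phi(S)$. We then construct designs showing that neither result can be
improved in the worst case.

The usual bounds for the noisy Lasso work with $L>1$. Bickel et al.\ (2009) take
$L=3$. With $\lambda_0$ adjusted to the confidence level, van de Geer and
B\"uhlmann (2009) take $L=(\lambda+\lambda_0)/(\lambda-\lambda_0)$, and Dalalyan
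et al.\ (2017) reduce this to $\lambda/(\lambda-\lambda_0)$. In van de Geer
(2018) the bias is shown to dominate under an eigenvalue condition of order
$o(\log p)$, also for Gaussian random design, or else under an irrepresentable
condition. That paper and Bellec (2018) prove lower bounds of order
$\lambda^2s/\hat\kappa^2$, where $\hat\kappa\ge\hat\phi(S)$ is a variant of the
compatibility constant. Our results concern the original constant. The
distinction matters, since Example 2 of Dalalyan et al.\ (2017) has
$\hat\kappa=1$, $\hat\phi(S)=0$ and a slow rate. Zhang et al.\ (2017) give lower
bounds for all tuning parameters in terms of a restricted eigenvalue with $L=3$.
Lecu\'e and Shang (2026) have matching upper and lower bounds for Gaussian
design with diagonal covariance.

Several of our tools are standard. The random rounding behind Theorem
\ref{stretch.thm} is in the spirit of Maurey's method (Pisier, 1981). Dual
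certificates are as in Fuchs (2004) and Juditsky and Nemirovski (2011). Bounding
the error by a distance to the sub-differential is as in Oymak and Hassibi
(2016), and the use of \v Sid\'ak's inequality for intersections of slabs is
familiar from vector balancing (Giannopoulos, 1997). Our designs develop those
with ``parents'' in Sections 9--12 of van de Geer (2017), and Example 2 of
Dalalyan et al.\ (2017).

\subsection{Notation}

The columns of $X$ are $X_1,\dots,X_p$. Those with index in $S$ form $X_S$, the
others form $X_{-S}$, and similarly for vectors. We write $\wedge$ for minimum,
$\vee$ for maximum, $t_+:=t\vee0$ and $\log_+t:=(\log t)_+$. For a matrix,
$\|\cdot\|_\infty$ is its largest absolute entry. The letter $c$ denotes
positive universal constants that may change from line to line.

Throughout, $0<\phi\le1$ is a lower bound for $\hat\phi(S)$ and $\Lambda\ge1$
is an upper bound for a largest eigenvalue. We set
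$$\ell:=\sqrt n\,\lambda,\qquad \Gamma^2:=s/\phi^2,\qquad
M:=\phi^{-2}\wedge\Gamma .$$
Thus $\Gamma^2$ bounds the effective sparsity, and $B\le\lambda^2\Gamma^2$.

As in van de Geer (2017), a design is called {\it fair} if its columns have
length one and $X_j\ne\pm X_k$ for $j\ne k$. We let $\X=\X(n,p,s,\phi,\Lambda)$
be the set of fair $n\times p$ designs with $\hat\phi(S)\ge\phi$ and
$\Lmax(\hat\Sigma)\le\Lambda$, where $S=\{1,\dots,s\}$. For $\Lambda=p$ the
eigenvalue restriction is void. Suprema over $\beta^0$ are over all vectors
vanishing outside $S$.

\subsection{Organization of the paper}

Section \ref{stretch.sec} compares the stretched and unstretched constants.
Section \ref{upper.sec} has the upper bounds. Section \ref{design.sec}
introduces the designs that give the lower bounds in the next three sections.
Section \ref{lower.sec} treats a given tuning parameter, Section \ref{best.sec}
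the best one, and Section \ref{critical.sec} locates the value at which the fast
rate sets in. All proofs are collected in Section \ref{proofs.sec}.

\section{The stretching factor}\label{stretch.sec}

\begin{theorem}\label{stretch.thm}
Suppose that $\|X_j\|_2\le1$ for $j\in S$. Then for all $L\ge1$
$$1-\hat\phi^2(L,S)\le L^2\bigl(1-\hat\phi^2(S)\bigr).$$
\end{theorem}

For example, $\hat\phi^2(S)>8/9$ implies the compatibility condition with $L=3$.
In general, stretching by $L=(1-\hat\phi^2(S)/4)^{-1}$ at most halves the
constant.

The theorem is sharp. By Corollary \ref{sharp.cor} below, for each $0<\phi<1$
there is a sequence of fair designs along which
$\hat\phi^2(L,S)\to(1-L^2(1-\phi^2))_+$ for every $L\ge1$.

\section{Upper bounds for the noisy case}\label{upper.sec}

Two quantities will take over the role of the largest eigenvalue:
$$\Psi:=(\Lambda\wedge\ell)\sqrt{1+\log_+(\Lambda/\ell)},\qquad
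\Xi(t):=\frac{\Lambda}{\ell^2}\exp\Bigl[-\frac{t\ell^2}{M^2}\Bigr].$$

\begin{theorem}\label{upper.thm}
Suppose that $\|X_j\|_2\le1$ for all $j$ and that $\hat\phi(S)\ge\phi$.

(i) If $\lambda\ge4M\lambda_0$, then
$$R\le\frac{\lambda^2s}{\phi^2}+\frac{3(s+1)}n .$$

(ii) Let $\eta\lambda\ge\lambda_0$ for some $0<\eta<1$. Suppose that
$\Lmax(\Sigma_0)\le\Lambda$ for a symmetric matrix $\Sigma_0$ with
$2\Gamma^2\|\hat\Sigma-\Sigma_0\|_\infty\le(1-\eta)^2$, for instance for
$\Sigma_0=\hat\Sigma$. Then, with $C_\eta$ depending only on $\eta$,
\begin{align*}
V&\le C_\eta\frac{\Gamma^2}n\bigl(\Psi+\Xi(1/64)\bigr),\\
R&\le\lambda^2\Gamma^2+\frac{3(s+1)}n+C_\eta\frac{\Gamma^2}n\,\Xi(1/64).
\end{align*}
\end{theorem}

Part (i) says that the noiseless bound, with its leading constant one, holds in
the noisy case once $\lambda$ is large enough. A high-probability version with
other constants also follows by inserting Theorem \ref{stretch.thm} in the known
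bounds. Part (ii) is to be compared with the order $\Gamma^2\Lambda/n$ that
(\ref{old}) gives when combined with $B\le\lambda^2\Gamma^2$. The matrix
$\Sigma_0$ is included, as in Theorem 2.2 of van de Geer (2017), because a fair
design always has $\Lmax(\hat\Sigma)\ge p/n$.

\begin{corollary}\label{bias.cor}
In Theorem \ref{upper.thm}(ii), let $\eta$ be fixed and $p\to\infty$. Suppose
that either

(a) $\phi$ stays away from zero and $\Lambda=p^{o(1)}$, or

(b) $\phi$ is arbitrary and $\Lambda=o(\log^2p)$.

Then $V=o(\lambda^2\Gamma^2)$. If in addition $B/(\lambda^2\Gamma^2)$ stays away
from zero, then $R/B\to1$ and $\|X(\hat\beta-\beta^0)\|_2^2/B\to1$ in
probability.
\end{corollary}

In case (a) the additional assumption holds under the betamin condition of van
de Geer (2018, Theorem 5.1), which gives
$B=\lambda^2s/\hat\kappa^2\ge\lambda^2s$.

\section{Two types of design}\label{design.sec}

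{\bf The active variables.} Let $s\ge4$ be even, $0<a^2\le1/2$ and $0<\tau\le1$.
Let $\one\in\R^s$ be the vector of ones and fix $y\in\{\pm1\}^s$ with
$y^T\one=0$. We take $X_S$ such that $X_S^TX_S$ has eigenvalue $sa^2$ at $\one$,
eigenvalue $\tau^2$ at $y$, and eigenvalue
$$\omega:=\frac{s-sa^2-\tau^2}{s-2}\in[1/2,2]$$
on the orthogonal complement of these two vectors. This matrix is positive
definite with unit diagonal. The average $\bar X:=X_S\one/s$ has
$\|\bar X\|_2=a$ and $X_j^T\bar X=a^2$ for $j\in S$.

{\bf The inactive variables.} Let $\U=-\U$ be a finite set of unit vectors in
$\R^d$, with Gaussian width
$$W(\U):=\EE\max_{U\in\U}U^Tg,\qquad g\sim{\cal N}(0,I_d).$$
Our main example is the {\it cube} $\U=\{\pm d^{-1/2}\}^d$, for which
$W(\U)=\sqrt{2d/\pi}$. Take $k$ mutually orthogonal copies of $\R^d$ in $\R^n$,
all orthogonal to $X_S$. We call them blocks. Each block contains a copy of
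$\U$, which gives $m:=k|\U|$ vectors $U_j$ in total. The inactive variables are
$$X_j=x+bU_j,\qquad b:=(1-\|x\|_2^2)^{1/2},$$
with a common part $x$ of one of two forms.

$\circ$ {\it Type I:} $x=(1-\delta)\bar X$ with $0<\delta<1$.

$\circ$ {\it Type II:} $x=2\bar X+2af$, where $f$ is a unit vector orthogonal to
$X_S$ and to the blocks. Here we require that $a\le1/4$, $\tau=1$, and that $\U$
is the cube.

In both cases $x\ne0$ and $b^2\ge1/2$. The design is fair and its rank is at
most $s+1+kd$. Since $\sum_jU_j=0$, we have
$XX^T=X_SX_S^T+mxx^T+b^2\sum_jU_jU_j^T$. Therefore
\begin{equation}\label{eig}
\Lmax(\hat\Sigma)\le\bigl((2\vee sa^2)+m\|x\|_2^2\bigr)\vee|\U| .
\end{equation}

For type I with large positive coefficients, the noiseless Lasso ignores the
inactive variables, but only with a margin $\lambda\delta$ that the noise may
overcome.

\begin{lemma}\label{I.lem}
A design of type I has
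\begin{equation}\label{compI}
\frac s{\hat\phi^2(S)}\le\frac1{a^2\delta^2}
+s\Bigl(\frac1{\tau^2}-\frac1\omega\Bigr)_++\frac s{\omega\delta(2-\delta)} .
\end{equation}
For $\beta_S^0=T\one$,
\begin{equation}\label{noiseI}
\liminf_{T\to\infty}\ V\wedge(R-B)\ge
\frac kn\bigl(W(\U)-\ell\delta/b\bigr)_+^2 .
\end{equation}
For $\beta_S^0=Ty$,
\begin{equation}\label{biasI}
\liminf_{T\to\infty}R\ge\lambda^2s/\tau^2 .
\end{equation}
The last bound holds for any choice of inactive variables with $\hat\phi(S)>0$.
\end{lemma}

\begin{corollary}\label{sharp.cor}
Consider designs of type I with $\delta$ fixed, $a=s^{-1/4}$, $\tau=1$ and
$s\to\infty$. Whatever $k$ and $\U$ are, for every $L\ge1$
$$\hat\phi^2(L,S)\to\bigl(1-L^2(1-\delta)^2\bigr)_+ .$$
\end{corollary}

For type II, the noiseless Lasso spreads some weight evenly over the inactive
variables. The noisy Lasso can move this weight around at no cost in penalty.

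\begin{lemma}\label{II.lem}
A design of type II has $s/\hat\phi^2(L,S)\le2/a^2+2s$ for all $L\ge1$. Let
$\beta_S^0=T\one$. Then $B=5\lambda^2/(4a^2)$ for large $T$. If moreover
$k\sqrt d\le\ell/(4a^2)$, then
$$\liminf_{T\to\infty}\ V\wedge(R-B)\ge\frac{(kd)^2}{16n(kd+s+1)} .$$
\end{lemma}

The next lemma allows us to work with fewer than $p$ columns.

\begin{lemma}\label{pad.lem}
Let $n\ge4$ and $p\le n\Lambda/16$. A fair design with at most $p$ columns, rank
at most $n/2$, $\hat\phi(S)\ge\phi$ and $\Lmax(\hat\Sigma)\le\Lambda$ can be
extended to a member of $\X$. The extension leaves $B$ and all $\hat\phi(L,S)$
unchanged, and does not decrease $R$ or $V$.
\end{lemma}

\section{Lower bounds for a given tuning parameter}\label{lower.sec}

\begin{condition}\label{cond}
The number $s\ge4$ is even, $\phi\le1/8$, $\Lambda\ge4$, $\Gamma^2\log p\le n$
and $\Gamma^2\le p\le n\Lambda/16$.
\end{condition}

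Apart from the constant, the last inequality is necessary: $\X$ is empty when
$p>n\Lambda$.

\begin{theorem}\label{lower.thm}
Assume Condition \ref{cond}, $\Lambda\le p/\Gamma^2$ and $\lambda\ge\lambda_0$.

(i) There are $X\in\X$ and $\beta^0$ such that $\hat\phi(L,S)\ge\phi$ for all
$L\ge1$, $B=\frac5{16}\lambda^2\Gamma^2$, and
$$V\wedge(R-B)\ge c\Bigl(1\wedge\frac{\Gamma^2}n\Psi\Bigr).$$

(ii) There are $X\in\X$ and $\beta^0$ such that
$$V\wedge(R-B)\ge c\Bigl(1\wedge\frac{\Gamma^2}n\,\Xi(400)\Bigr).$$
\end{theorem}

So both terms in the bound for $V$ in Theorem \ref{upper.thm} are needed, as
long as they are below one. The first is attained up to a constant factor, and
the second up to a constant factor and the constant in the exponent.

{\bf Asymptotics} Let $n=p\to\infty$, $s=4$ and $\lambda=A\lambda_0$ with $A>1$
fixed. Take first $\phi=1/8$ and $\Lambda=p^\theta$ with $0<\theta<1$. Then
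$\Psi\sim\ell\sqrt{\theta\log p}$, and part (i) gives
$$B=\tfrac5{16}\lambda^2\Gamma^2,\qquad R\ge(1+c\sqrt\theta/A)B .$$
Hence $p^{o(1)}$ in Corollary \ref{bias.cor}(a) cannot be replaced by any fixed
power of $p$, even if one allows unlimited stretching. Take next
$\phi^2=1/\log p$ and $\Lambda=\log^2p$. Then $M^2=4\log p$, so $\Xi(400)$ is of
order $\ell^2$. By part (ii), $V$ need not be $o(\lambda^2\Gamma^2)$. Hence the
condition in Corollary \ref{bias.cor}(b) is sharp for that conclusion as well.

\section{Results for the best non-random tuning parameter}\label{best.sec}

\begin{theorem}\label{best.thm}
Assume Condition \ref{cond}, $\Lambda\le p$ and $\Gamma^{12}\le p$. Then both
$$\sup_{X\in\X}\ \inf_{\lambda>0}\ \sup_{\beta^0}R\qquad\text{and}\qquad
\inf_{\lambda>0}\ \sup_{X\in\X}\ \sup_{\beta^0}R$$
are, up to universal constant factors, equal to
$$1\wedge\frac{\Gamma^2}n\Bigl[\log p+
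M^2\log\Bigl(1+\frac{\sqrt\Lambda}{M^2}\Bigr)\Bigr].$$
\end{theorem}

For $\Lambda\le M^4$ the term in square brackets is of order
$\log p+\sqrt\Lambda$. It is thus the square root of the largest eigenvalue that
enters. At the other end we have the case without eigenvalue restriction.

\begin{corollary}\label{six.cor}
Let $s\ge4$ be even, $\phi\le1/8$, $p\ge(s/\phi^2)^6$ and
$n\ge s\log p/\phi^2$. With the first supremum taken over all fair designs with
$\hat\phi(S)\ge\phi$, we have, up to universal constants,
$$\sup_X\ \inf_{\lambda>0}\ \sup_{\beta^0}R\asymp
\begin{cases}
1\wedge\dfrac{s\log p}{n\phi^6}&\text{if } s\ge\phi^{-2},\\[2ex]
1\wedge\dfrac{s^2\log p}{n\phi^4}&\text{if } s\le\phi^{-2}.
\end{cases}$$
\end{corollary}

The sixth power arises as follows. In a design of type I one may take $\delta$
of order $\phi^2$ and $\tau$ of order $\phi$. The sign pattern $\one$ then
requires $\lambda$ to be of order at least $\lambda_0/\phi^2$, and the sign
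pattern $y$ incurs a bias of order $\lambda^2s/\phi^2$.

\begin{remark}
In the lower bounds $\lambda$ may depend on $X$ and $S$, but not on $Y$ or
$\beta^0$. Some restriction of this kind is needed. If the signs of $\beta^0$
are known, one can take $\lambda=\lambda_0/\delta$, with $\delta$ the margin
from Lemma \ref{dual.lem}(i) for $L=1$. Lemma \ref{basic.lem} then gives
$R\le\lambda_0^2\Gamma^2+3(s+1)/n$. We make no claim about data-driven tuning.
\end{remark}

\section{The critical tuning parameter}\label{critical.sec}

Since Theorem \ref{stretch.thm} has the exact constant, we can say precisely
where the fast rate starts when $\phi$ is fixed.

\begin{theorem}\label{critical.thm}
Fix $0<\phi<1$, $0<\theta\le1$, $\gamma>1-\theta$ and $A>1$. Let $p\to\infty$,
$n=p^{\gamma+o(1)}$, $\Lambda=p^\theta$ and $\lambda=A\lambda_0$. Let $s$ be
even, with $s\to\infty$ and $s=p^{o(1)}$. Write $\delta_0:=1-\sqrt{1-\phi^2}$.
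Then
$$\sup_{X\in\X}\ \sup_{\beta^0}\ nR=
\begin{cases}
{\cal O}(s\log p)&\text{if } A\delta_0>\sqrt\theta,\\
p^{\min\{\gamma,\ \theta-A^2\delta_0^2\}+o(1)}&\text{if } A\delta_0<\sqrt\theta.
\end{cases}$$
\end{theorem}

In particular, without eigenvalue restriction ($\theta=1$) the critical value is
$$\lambda=\frac{\sqrt{2\log p/n}}{1-\sqrt{1-\phi^2}} .$$

\section{Proofs}\label{proofs.sec}

We write $r:=Y-X\hat\beta$ and $u^*:=X(\beta^0-\beta^*)/\lambda$. The KKT
conditions, which characterize the minimizers, read
$$\|X^Tr\|_\infty\le\lambda,\quad r^TX\hat\beta=\lambda\|\hat\beta\|_1,\qquad
\|X^Tu^*\|_\infty\le1,\quad u^{*T}X\beta^*=\|\beta^*\|_1 .$$
Given $z\in\{\pm1\}^S$, we call $u\in\R^n$ a {\it certificate for $z$ with
margin} $\delta\in(0,1]$ if
$$X_S^Tu=z,\qquad\|X_{-S}^Tu\|_\infty\le1-\delta .$$
The sign of zero is taken to be $+1$.

\subsection{Proof of the theorem in Section \ref{stretch.sec}}

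{\bf Proof of Theorem \ref{stretch.thm}.} Let $L>1$, $\|\beta_S\|_1=1$ and
$\|\beta_{-S}\|_1\le L$. Choose $t>0$ such that
$\sum_{j\in S}(|\beta_j|\vee t)=L$. Then $t\le L/s$, and the numbers
$d_j:=(t-|\beta_j|)_+$, $j\in S$, add up to $L-1$.

For $j\in S$ with $|\beta_j|<t$, let $\tilde\beta_j\in\{\pm t\}$ be independent
random variables with mean $\beta_j$. Their variances are
$t^2-\beta_j^2=2td_j-d_j^2$. For all other $j$ put $\tilde\beta_j:=\beta_j$.
Every realization has $\|\tilde\beta_S\|_1=L\ge\|\tilde\beta_{-S}\|_1$. Hence
\begin{align*}
L^2\hat\phi^2(S)\le s\,\EE\|X\tilde\beta\|_2^2
&\le s\|X\beta\|_2^2+s\sum_{j\in S}(2td_j-d_j^2)\\
&\le s\|X\beta\|_2^2+2L(L-1)-(L-1)^2\\
&=s\|X\beta\|_2^2+L^2-1,
\end{align*}
where we used $s\sum d_j^2\ge(\sum d_j)^2$. Now minimize over $\beta$. \done

\subsection{Proofs for Section \ref{upper.sec}}

\begin{lemma}\label{dual.lem}
(i) If $\hat\phi(L,S)>0$, every $z$ has a certificate $u$ with a margin
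$\delta\ge1-1/L$ such that $\|u\|_2\le\delta\sqrt s/\hat\phi(L,S)$.

(ii) If every $z$ has a certificate $u_z$ with margin $\delta_z$, then
$\sqrt s/\hat\phi(S)\le\max_z\|u_z\|_2/\delta_z$.
\end{lemma}

{\bf Proof of Lemma \ref{dual.lem}.} (i) Consider the polyhedron
$${\cal P}:=\{X\beta:\ z^T\beta_S=1,\ \|\beta_{-S}\|_1\le L\}.$$
Since $z^T\beta_S=1$ implies $\|\beta_S\|_1\ge1$, all its points have length at
least $\hat\phi(L,S)/\sqrt s$. Let $v_0$ be its shortest point and
$v:=v_0/\|v_0\|_2^2$. Then $\|v\|_2\le\sqrt s/\hat\phi(L,S)$, and $v$ has inner
product at least one with every point of ${\cal P}$. In particular
$v^TX_S\beta_S$ is bounded below on the hyperplane $z^T\beta_S=1$, so
$X_S^Tv=\mu z$ for a scalar $\mu$. With $\nu:=\|X_{-S}^Tv\|_\infty$, minimizing
the inner product over ${\cal P}$ gives $\mu-L\nu\ge1$. So $u:=v/\mu$ is a
certificate with margin $\delta:=1-\nu/\mu$, and both $\delta\ge1-1/L$ and
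$\delta\ge1/\mu$ hold.

(ii) Let $\|\beta_S\|_1=1$, $\|\beta_{-S}\|_1\le1$ and $z=\sign(\beta_S)$. Then
$\|u_z\|_2\|X\beta\|_2\ge u_z^TX\beta\ge\delta_z$. \done

\begin{lemma}\label{margin.lem}
Let $\|X_j\|_2\le1$ for all $j$ and $\hat\phi(S)\ge\phi$. Every $z$ has a
certificate $u$ with a margin $\delta\ge1/(4M)$ such that
$\|u\|_2\le\Gamma\wedge(\sqrt2\,\Gamma\delta)$.
\end{lemma}

{\bf Proof of Lemma \ref{margin.lem}.} Lemma \ref{dual.lem}(i) with $L=1$ gives
$u_1$ and $\delta_1$ with $\|u_1\|_2\le\Gamma\delta_1$. Since $X_j^Tu_1=\pm1$
for $j\in S$, we have $\|u_1\|_2\ge1$ and so $\delta_1\ge1/\Gamma$. If
$\delta_1\ge\phi^2/4$ we are done.

Otherwise take $L:=(1-\phi^2/4)^{-1}$. We have $L^{-2}\ge1-\phi^2/2$ and
$1-\phi^2\le(1-\phi^2/2)^2$. Theorem \ref{stretch.thm} therefore gives
$\hat\phi^2(L,S)\ge\phi^2/2$. So there is a certificate $u_2$ with margin
$\delta_2\ge\phi^2/4$ and $\|u_2\|_2\le\sqrt2\,\Gamma\delta_2$. A convex
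combination of certificates is a certificate, with the same combination of the
margins as margin. Choose the combination $u$ of $u_1$ and $u_2$ with margin
$\delta=\phi^2/4$. Then $\delta>\delta_1\ge1/\Gamma$ and
$\|u\|_2\le\sqrt2\,\Gamma\delta\le\Gamma$. \done

We use two published results for a standard Gaussian vector $g$ in a Euclidean
space. By \v Sid\'ak (1967), the probability that $g$ lies in a finite
intersection of symmetric slabs is at least the product of the probabilities of
the slabs. By Talagrand (1996), the squared quadratic Wasserstein distance
between a probability measure and the law of $g$ is at most twice its relative
entropy with respect to that law. Applied to the law of $g$ conditioned on a
closed set $K$, this gives
\begin{equation}\label{T2}
\EE\dist^2(g,K)\le-2\log\PP(g\in K).
\end{equation}

\begin{lemma}\label{slab.lem}
Let $\|X_j\|_2\le1$ and $t_j\ge0$ for all $j$, and let
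$K:=\{v:\ |X_j^Tv|\le t_j\ \forall j\}$. For $g\sim{\cal N}(0,I_n)$ we have
$\EE\dist^2(g,K)\le3\sum_je^{-t_j^2/2}$.
\end{lemma}

{\bf Proof of Lemma \ref{slab.lem}.} Let $J:=\{j:\ t_j<1\}$. Let $F$ be the
orthogonal complement of $\{X_j\}_{j\in J}$ and $g_F$ the projection of $g$ on
$F$. Then
$$\EE\dist^2(g,K)\le|J|+\EE\dist^2(g_F,K\cap F).$$
For $j\in J$ we have $1\le3e^{-t_j^2/2}$. For $j\notin J$ we have
$q_j:=\PP(|X_j^Tg_F|>t_j)\le e^{-t_j^2/2}\wedge\frac13$. By (\ref{T2}) in $F$
and \v Sid\'ak's inequality, the second term is at most
$-2\sum_{j\notin J}\log(1-q_j)\le3\sum_{j\notin J}q_j$. \done

For $\beta\in\R^p$ and $u\in\R^n$ with $\|X^Tu\|_\infty\le1$, define
\begin{align*}
G(\beta,u)&:=\|X(\beta^0-\beta)-\lambda u\|_2^2
+2\lambda(\|\beta\|_1-u^TX\beta)\\
&\phantom{:}={\cal L}(\beta)-2\lambda u^TX\beta^0+\lambda^2\|u\|_2^2,\\
N(u)&:=\sum_{j=1}^p\exp\bigl[-\ell^2(1-|X_j^Tu|)^2/2\bigr].
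\end{align*}
The function $G$ is the duality gap of the noiseless problem. If $u$ is a
certificate for $\sign(\beta_S^0)$, then $G(\beta^0,u)=\lambda^2\|u\|_2^2$.

\begin{lemma}\label{basic.lem}
Let $\|X_j\|_2\le1$ for all $j$. For non-random $\beta$ and $u$ as above,
$$\|X(\beta^*-\beta)\|_2^2\le G(\beta,u),\qquad
\EE\|X(\hat\beta-\beta)\|_2^2\le G(\beta,u)+\Bigl(1\wedge\frac{3N(u)}n\Bigr).$$
\end{lemma}

{\bf Proof of Lemma \ref{basic.lem}.} Let $\|X^Tw\|_\infty\le\lambda$. The KKT
conditions give $(r-w)^TX\hat\beta\ge0$ and
$(r-w)^TX\beta\le\lambda\|\beta\|_1-w^TX\beta$. Expanding the squared length of
$Y-X\beta-w=X(\hat\beta-\beta)+(r-w)$, we find
$$\|X(\hat\beta-\beta)\|_2^2\le\|Y-X\beta-w\|_2^2
+2(\lambda\|\beta\|_1-w^TX\beta).$$
Take $w=\lambda u$. For $\epsilon=0$ this is the first claim, and taking
expectations gives the bound $G(\beta,u)+1$.

Take next $w=\lambda u+\Pi(\epsilon)$, where $\Pi$ is the projection on the
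convex set $\{v:\ |X_j^Tv|\le\lambda(1-|X_j^Tu|)\ \forall j\}$. This set is
symmetric, so $\Pi$ is odd and $\EE\Pi(\epsilon)=0$. The right-hand side thus
has expectation $G(\beta,u)+\EE\|\epsilon-\Pi(\epsilon)\|_2^2$. Apply Lemma
\ref{slab.lem} to $g=\sqrt n\,\epsilon$. \done

\begin{lemma}\label{count.lem}
Let $\eta\lambda\ge\lambda_0$ with $0<\eta<1$, and $\Lmax(\Sigma_0)\le\Lambda$.
Let $v$ satisfy $\|X^Tv\|_\infty\le1$ and
$2\|v\|_2^2\|\hat\Sigma-\Sigma_0\|_\infty\le(1-\eta)^2$. If
$\ell(1-|X_j^Tv|)\ge t\ge0$ for all $j\notin S$, then
$$N(v)\le s+1+\frac{2\Lambda\|v\|_2^2}{(1-\eta)^2}\,e^{-t^2/2}.$$
\end{lemma}

{\bf Proof of Lemma \ref{count.lem}.} As in van de Geer (2017), we count the set
$J:=\{j:\ |X_j^Tv|>1-\eta\}$. Let $\sigma_j:=\sign(X_j^Tv)$ for $j\in J$ and
$\sigma_j:=0$ otherwise. Then
$$(1-\eta)^2|J|^2\le(v^TX\sigma)^2\le
\|v\|_2^2\bigl(\Lambda|J|+\|\hat\Sigma-\Sigma_0\|_\infty|J|^2\bigr),$$
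so that $|J|\le2\Lambda\|v\|_2^2/(1-\eta)^2$. A term of $N(v)$ is at most $1$
for $j\in S$, at most $e^{-t^2/2}$ for $j\in J\setminus S$, and at most
$e^{-\eta^2\ell^2/2}\le1/p$ for all other $j$. \done

{\bf Proof of Theorem \ref{upper.thm}.} Let $u$ and $\delta$ be given by Lemma
\ref{margin.lem} for $z=\sign(\beta_S^0)$. By Lemma \ref{basic.lem},
$$R\le\lambda^2\Gamma^2+3N(u)/n .$$
In case (i) we have $\ell\delta\ge\sqrt{2\log p}$, so that $N(u)\le s+1$.

In case (ii), the inequality $t^2e^{-t^2/4}\le4/e$ and the bounds of Lemma
\ref{margin.lem} give
\begin{equation}\label{xi}
\Lambda\|u\|_2^2e^{-\ell^2\delta^2/2}\le
2\Gamma^2\frac\Lambda{\ell^2}(\ell\delta)^2e^{-\ell^2\delta^2/2}
\le3\Gamma^2\,\Xi(1/64).
\end{equation}
The bound for $R$ follows from Lemma \ref{count.lem} with $v=u$ and
$t=\ell\delta$.

To bound $V$, we move $u^*$ a little in the direction of $u$. Set
$$t_0:=\sqrt{2\log_+(\Lambda/\ell)},\qquad
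\alpha:=1\wedge\frac{t_0}{\ell\delta},\qquad v:=(1-\alpha)u^*+\alpha u .$$
The first claim of Lemma \ref{basic.lem}, with $\beta=\beta^0$, shows that
$\|u^*\|_2\le\|u\|_2$. Hence $\|v\|_2\le\|u\|_2\le\Gamma$. We have
$G(\beta^*,u^*)=0$ by the KKT conditions, and
$G(\beta^*,u)\le G(\beta^0,u)$ because $\beta^*$ minimizes ${\cal L}$. Since $G$
is convex in its second argument and $\|u\|_2^2\le\sqrt2\,\Gamma^2\delta$,
$$G(\beta^*,v)\le\alpha\lambda^2\|u\|_2^2\le
\frac{\sqrt2\,t_0\ell\,\Gamma^2}n\le\frac{2\Gamma^2\Psi}n .$$
For $j\notin S$ we have
$\ell(1-|X_j^Tv|)\ge\ell\alpha\delta=t_0\wedge\ell\delta$. Moreover
$\Lambda e^{-t_0^2/2}=\Lambda\wedge\ell\le\Psi$. So Lemma \ref{count.lem} and
(\ref{xi}) yield
$$N(v)\le s+1+\frac{2\Gamma^2}{(1-\eta)^2}\bigl(\Psi+3\,\Xi(1/64)\bigr).$$
Finally $\ell\ge1$, so $\Psi\ge1$ and $s+1\le2\Gamma^2\Psi$. Apply Lemma
\ref{basic.lem} to $(\beta^*,v)$. \done

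{\bf Proof of Corollary \ref{bias.cor}.} We have $\ell^2\ge2\log p$. In both
cases $\Psi/\ell^2\le\sqrt{1+\log\Lambda}/\ell\to0$. In case (a),
$\Xi(1/64)\le\Lambda p^{-\phi^4/32}\to0$. In case (b),
$\Xi(1/64)/\ell^2\le\Lambda/\ell^4\to0$. Thus $V=o(\lambda^2\Gamma^2)$. The rest
follows from the triangle inequality and Markov's inequality. \done

\subsection{Proofs for Section \ref{design.sec}}

\begin{lemma}\label{large.lem}
Let $\hat\phi(S)>0$ and $\beta_S^0=Tz$ with $z\in\{\pm1\}^S$.

(i) For each fixed $\epsilon$, we have $X_S^Tr=\lambda z$ for all large $T$.

(ii) Suppose that $u^*$ is the same for all large $T$, and that
$X_S^Tr=\lambda z$ implies $u^{*T}r\ge\lambda\|u^*\|_2^2$. Then
$\liminf_{T\to\infty}(R-B-V)\ge0$.
\end{lemma}

{\bf Proof of Lemma \ref{large.lem}.} (i) Let $u$ be a certificate for $z$ with
margin $\delta'$, and let $\Delta:=\hat\beta-\beta^0$. Then
$$\|\hat\beta\|_1-\|\beta^0\|_1\ge z^T\Delta_S+\|\Delta_{-S}\|_1
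\ge u^TX\Delta+\delta'\|\Delta_{-S}\|_1 .$$
Comparing the Lasso criterion at $\hat\beta$ and at $\beta^0$ gives
$$\|\epsilon-X\Delta\|_2^2+2\lambda u^TX\Delta
+2\lambda\delta'\|\Delta_{-S}\|_1\le\|\epsilon\|_2^2 .$$
So $X\Delta$ and $\Delta_{-S}$ are bounded uniformly in $T$. So is $\Delta_S$,
since $X_S$ has full column rank. For large $T$ we therefore have
$z_j\hat\beta_j>0$ for all $j\in S$, and the KKT conditions give the claim.

(ii) We have $X(\hat\beta-\beta^0)=X(\hat\beta-\beta^*)-\lambda u^*$ and
$X(\hat\beta-\beta^*)=\epsilon-r+\lambda u^*$. Hence
$$R-B-V=2\lambda\,\EE\bigl[u^{*T}r-\lambda\|u^*\|_2^2\bigr].$$
The integrand is uniformly bounded, because $u^*$ is a fixed linear combination
of columns and $\|X^Tr\|_\infty\le\lambda$. By (i) it is eventually non-negative
for each $\epsilon$. Apply Fatou's lemma. \done

Below, $\bar z:=z^T\one/s$. We write $\epsilon_{(i)},r_{(i)}\in\R^d$ for the
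components of $\epsilon$ and $r$ in the $i$-th block.

{\bf Proof of Lemma \ref{I.lem}.} The vector $u_z:=X_S(X_S^TX_S)^{-1}z$ has
$\bar X^Tu_z=\bar z$. It is thus a certificate with margin
$\delta_z:=1-(1-\delta)|\bar z|$. Its squared length is
$$\|u_z\|_2^2=\frac{\bar z^2}{a^2}
+\Bigl(\frac1{\tau^2}-\frac1\omega\Bigr)\frac{(y^Tz)^2}s
+\frac{s(1-\bar z^2)}\omega .$$
We have
$$\delta_z\ge\delta,\qquad\delta_z\ge1-|\bar z|\ge|y^Tz|/s,\qquad
\delta_z^2\ge\delta(2-\delta)(1-\bar z^2).$$
The middle bound holds because $|y^Tz|=|y^T(z\pm\one)|\le\|z\pm\one\|_1$. In the
last one, the two sides differ by $(1-\delta-|\bar z|)^2$. Lemma
\ref{dual.lem}(ii) now gives (\ref{compI}).

Let $\beta_S^0=T\one$ with $T$ large. The KKT conditions are solved by
$\beta_S^*=(T-\lambda/(sa^2))\one$ and $\beta_{-S}^*=0$, with $u^*=\bar X/a^2$.
So $X(\hat\beta-\beta^*)$ has component $\epsilon_{(i)}-r_{(i)}$ in block $i$.
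Suppose that $X_S^Tr=\lambda\one$. Then $x^Tr=(1-\delta)\lambda$, and
$X_j^Tr\le\lambda$ gives $bU_j^Tr\le\lambda\delta$ for all inactive $j$. Hence
$$\|\epsilon_{(i)}-r_{(i)}\|_2\ge
\max_{U\in\U}U^T\epsilon_{(i)}-\lambda\delta/b .$$
By Lemma \ref{large.lem}(i), Fatou's lemma and Jensen's inequality,
$\liminf V\ge k(W(\U)-\ell\delta/b)_+^2/n$. Moreover $X_S^Tr=\lambda\one$ gives
$u^{*T}r=\lambda/a^2=\lambda\|u^*\|_2^2$. So Lemma \ref{large.lem}(ii) applies,
and (\ref{noiseI}) follows.

Finally let $\beta_S^0=Ty$, and consider the unit vector
$v:=X_Sy/(\tau\sqrt s)$. By Lemma \ref{large.lem}(i), for each $\epsilon$ and
all large $T$,
$$v^TX(\hat\beta-\beta^0)=v^T\epsilon-v^Tr=v^T\epsilon-\lambda\sqrt s/\tau .$$
Fatou's lemma gives (\ref{biasI}). \done

{\bf Proof of Corollary \ref{sharp.cor}.} Here $\omega\le1$ and $\omega\to1$. By
(\ref{compI}), $\liminf\hat\phi^2(S)\ge1-(1-\delta)^2$. Theorem
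\ref{stretch.thm} then shows that $\liminf\hat\phi^2(L,S)$ is at least the
stated limit.

Conversely, choose sign vectors $z$ with $0\le\bar z\le L(1-\delta)$ and
$\bar z\to1\wedge L(1-\delta)$. Put $\beta_S:=z/s$ and
$\beta_j:=-\bar z/((1-\delta)m)$ for $j\notin S$. Then $\|\beta_{-S}\|_1\le L$
and $X\beta=X_S(z-\bar z\one)/s$. The eigenvalues of $X_S^TX_S$ on the
orthogonal complement of $\one$ are at most one. Hence
$\hat\phi^2(L,S)\le s\|X\beta\|_2^2\le1-\bar z^2$. \done

{\bf Proof of Lemma \ref{II.lem}.} The vector
$u_z:=X_S(X_S^TX_S)^{-1}z-\bar zf/a$ satisfies $X_S^Tu_z=z$, $X_{-S}^Tu_z=0$ and
$\|u_z\|_2^2\le2/a^2+2s$. For any $\beta$ and $z=\sign(\beta_S)$ we get
$\|\beta_S\|_1=u_z^TX\beta\le\|u_z\|_2\|X\beta\|_2$. This is the first claim.

Put $\mu:=\lambda/(4a^2)$ and let $T>6\mu/s$. Consider
$\beta_S^*=(T-6\mu/s)\one$ and $\beta_j^*=\mu/m$ for $j\notin S$. Then
$$u^*=\frac{6\bar X-x}{4a^2}=\frac{\bar X}{a^2}-\frac f{2a},$$
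and $X_j^Tu^*=1$ for all $j$. So the KKT conditions hold and
$B=5\lambda^2/(4a^2)$. As $x$ is the average of the inactive columns,
$x^Tr\le\lambda$. Thus $X_S^Tr=\lambda\one$ implies
$u^{*T}r\ge5\lambda/(4a^2)=\lambda\|u^*\|_2^2$. By Lemma \ref{large.lem}(ii) it
remains to bound $V$.

Each block carries weight $\mu/k$ in $\beta^*$. Let
$\alpha:=k\sqrt d/(2\sqrt n\,\mu b)$, which is at most one by assumption. In
each block $i$, multiply the coefficients by $1-\alpha$ and add $\alpha\mu/k$ to
the one with $U_j=\sign(\epsilon_{(i)})/\sqrt d$. Call the result $\tilde\beta$.
It has the same $\ell_1$-norm as $\beta^*$. The vector $X(\tilde\beta-\beta^*)$
lies in the sum of the blocks, with components
$\sign(\epsilon_{(i)})/(2\sqrt n)$. Therefore
$${\cal L}(\tilde\beta)={\cal L}(\beta^*)+\frac{kd}{4n}
\le{\cal L}(\hat\beta)+\frac{kd}{4n}.$$
Since $\hat\beta$ minimizes ${\cal L}(\beta)-2\epsilon^TX\beta$, it follows that
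$$2\,\EE\,\epsilon^TX(\hat\beta-\beta^*)\ge
2\,\EE\,\epsilon^TX(\tilde\beta-\beta^*)-\frac{kd}{4n}
=\Bigl(\sqrt{\frac2\pi}-\frac14\Bigr)\frac{kd}n\ge\frac{kd}{2n}.$$
On the left we may replace $\epsilon$ by its projection on the column space of
$X$. By the Cauchy--Schwarz inequality, the left-hand side is then at most
$2\sqrt{V(kd+s+1)/n}$. \done

{\bf Proof of Lemma \ref{pad.lem}.} There are $\lfloor n/4\rfloor$ mutually
orthogonal planes orthogonal to the given columns. Put at most
$\lfloor\Lambda\rfloor$ non-aligned unit vectors in each. This provides up to
$\lfloor n/4\rfloor\lfloor\Lambda\rfloor\ge n\Lambda/16\ge p$ new columns, and
keeps the largest eigenvalue at most $\Lambda$. By orthogonality the
compatibility constants do not change, and both Lasso problems split into an old
and a new part. On the new part $\beta^*=\beta^0=0$. \done

\subsection{Proofs for Section \ref{lower.sec}}

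Condition \ref{cond} implies
\begin{equation}\label{sizes}
\Gamma\ge M\ge16,\qquad s+1\le\Gamma^2/32\le n/32,\qquad\log_2p\le n/128 .
\end{equation}

\begin{lemma}\label{choice.lem}
Assume Condition \ref{cond}. Let $\Lambda'\le\Lambda\wedge(p/\Gamma^2)$ and
$\ell_1\ge2$ be such that
$$H:=2^{-9}\frac{\Lambda'}{\ell_1^2}\exp[-400\,\ell_1^2/M^2]\ge1 .$$
Then there is one design $X\in\X$ for which
\begin{align*}
\sup_{\beta^0}\ V\wedge(R-B)&\ge c\,(1\wedge\Gamma^2H/n)
&&\text{whenever }\ell\le\ell_1,\\
\sup_{\beta^0}R&\ge\lambda^2\Gamma^2/4&&\text{for all }\lambda>0.
\end{align*}
\end{lemma}

{\bf Proof of Lemma \ref{choice.lem}.} Take type I with the cube and
$$\delta:=\frac8M\vee\frac1{\ell_1},\quad a:=\frac2{\Gamma\delta},\quad
\tau:=2\phi,\quad d:=\lceil8\ell_1^2\delta^2\rceil,\quad
k:=\Bigl\lceil\frac{n\wedge\Gamma^2H}{16d}\Bigr\rceil .$$
Then $\delta\le1/2$, $a\le1/4$ and $d\ge8$. Since $\delta\ge8\phi^2$ and
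$\omega\ge1/2$, each of the three terms in (\ref{compI}) is at most
$\Gamma^2/4$. Hence $\hat\phi(S)\ge\phi$.

From $d\le9+512\,\ell_1^2/M^2$ and $512\log2<400$ we get
$$2^d\le H2^d\le\Lambda'/\ell_1^2\le\Lambda'\delta^2 .$$
As $\Gamma^2H\ge256$, we have $k\le\Gamma^2H/64$. So
$m=k2^d\le\Lambda'\Gamma^2\delta^2/64$ and $m\|x\|_2^2\le ma^2\le\Lambda'/16$.
Also $\Lambda'\ge2^9\ell_1^2$ and $sa^2=4\phi^2/\delta^2\le\ell_1^2$. By
(\ref{eig}), $\Lmax(\hat\Sigma)\le\Lambda'$. The number of columns is
$s+m\le\Lambda'\Gamma^2\le p$. Since $d\le\log_2p$, the rank is at most
$s+1+n/16+d\le n/2$ by (\ref{sizes}). So Lemma \ref{pad.lem} applies.

If $\ell\le\ell_1$, then $\ell\delta/b\le\sqrt d/2$. The right-hand side of
(\ref{noiseI}) is then at least $(\sqrt{2/\pi}-1/2)^2kd/n$, which gives the
first bound. The second is (\ref{biasI}). \done

{\bf Proof of Theorem \ref{lower.thm}.} Note that $\ell\ge\sqrt{2\log p}\ge2$.

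(i) Take type II with
$$a:=\frac2\Gamma,\qquad d:=1+\bigl\lfloor\log_2(1\vee(\Lambda/\ell))\bigr\rfloor,
\qquad k:=\Bigl\lfloor\frac{(\Lambda\wedge\ell)\Gamma^2}{128\sqrt d}
\wedge\frac n{4d}\Bigr\rfloor .$$
We have $2^d\le2\Lambda/(\Lambda\wedge\ell)\le\Lambda\le p$. So $d\le\Lambda$
and $d\le\log_2p\le\ell^2$. Together with (\ref{sizes}) this shows that $k\ge1$.

Next, $m=k2^d\le\Lambda\Gamma^2/64$ and $\|x\|_2^2=32/\Gamma^2$. As $sa^2\le1$
and $2+\Lambda/2\le\Lambda$, (\ref{eig}) gives $\Lmax(\hat\Sigma)\le\Lambda$.
There are at most $\Lambda\Gamma^2\le p$ columns, and the rank is at most $n/2$.
By Lemma \ref{II.lem}, $s/\hat\phi^2(L,S)\le\Gamma^2/2+2s\le\Gamma^2$ for all
$L$, and $B=5\lambda^2\Gamma^2/16$ for large $T$.

The requirement $k\sqrt d\le\ell\Gamma^2/16$ of Lemma \ref{II.lem} holds. Since
$\Psi\le\sqrt{2d}\,(\Lambda\wedge\ell)$, we have $kd\ge c\,(n\wedge\Gamma^2\Psi)$.
Also $s+1\le n\wedge\Gamma^2\Psi$. The claim follows from Lemmas \ref{II.lem}
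and \ref{pad.lem} by taking $T$ large.

(ii) If $\Xi(400)\ge2^9$, apply Lemma \ref{choice.lem} with $\Lambda'=\Lambda$
and $\ell_1=\ell$. Otherwise $\Xi(400)\le2^9\Psi$, and part (i) applies. \done

\subsection{Proofs for Section \ref{best.sec}}

{\bf Proof of Theorem \ref{best.thm}.} Write $\zeta:=\sqrt\Lambda/M^2$ and
$Q:=M^2\log(1+\zeta)$. The first quantity in the theorem is at most the second.
We bound the second from above and the first from below.

{\it Upper bound.} Take $\ell^2=8\log p+128Q$ and $\eta=1/2$ in Theorem
\ref{upper.thm}(ii). Since $\zeta/(1+\zeta)\le\log(1+\zeta)$,
$$\Xi(1/64)\le\frac{M^4\zeta^2}{\ell^2(1+\zeta)^2}\le\frac{Q^2}{\ell^2}\le Q .$$
So $R$ is at most a universal multiple of $\Gamma^2(\log p+Q)/n$. Alternatively,
$\lambda=1/\Gamma$ gives $R\le2$ by Lemmas \ref{margin.lem} and \ref{basic.lem}.

{\it A first lower bound.} Let $q:=\lfloor(n/4)\wedge\sqrt p\rfloor$. Our
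assumptions give $q\ge\Gamma^2$. Take the active variables of Section
\ref{design.sec} with $a^2=1/s$ and $\tau=2\phi$, and add $q$ orthonormal
columns orthogonal to them. All eigenvalues of $\hat\Sigma$ lie in
$[4\phi^2,2]$. So $\hat\phi(S)\ge\phi$, and Lemma \ref{pad.lem} applies.

On the $q$ orthonormal columns the Lasso is soft thresholding. With
$g\sim{\cal N}(0,1)$ we therefore have
$$nR\ge q\,\EE(|g|-\ell)_+^2\ge q\,\PP(\ell+1\le|g|\le\ell+2)
\ge c\,qe^{-\ell^2}.$$
Use this when $\ell^2\le\frac12\log(eq/\Gamma^2)$, and use (\ref{biasI})
otherwise. We obtain
\begin{equation}\label{first}
\inf_\lambda\sup_{\beta^0}R\ge c\,\frac{\Gamma^2}n\log\frac{eq}{\Gamma^2}
\ge c\,\frac{\Gamma^2}n .
\end{equation}

{\it A second lower bound.} We claim that some $X\in\X$ has
\begin{equation}\label{second}
\inf_\lambda\sup_{\beta^0}R\ge c\,(1\wedge\Gamma^2Q/n).
\end{equation}
Let $\Lambda':=\Lambda\wedge(p/\Gamma^2)$, and define $\zeta'$ and $Q'$ with
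$\Lambda'$ in place of $\Lambda$. If $\Lambda'<\Lambda$, then
$\zeta'\ge\sqrt p/\Gamma^3\ge p^{1/4}$, while $1+\zeta\le p$. So in all cases
$Q'\ge Q/4$.

If $Q'<1600$, (\ref{second}) follows from (\ref{first}). Otherwise take
$\ell_1^2:=Q'/400\ge4$ in Lemma \ref{choice.lem}. Since
$\log(1+\zeta')\le\zeta'/\sqrt{1+\zeta'}$,
$$H=\frac{400}{512}\cdot\frac{M^4\zeta'^2}{Q'(1+\zeta')}\ge\frac{Q'}2\ge1 .$$
The first bound of that lemma gives (\ref{second}) for $\ell\le\ell_1$, and the
second gives it for $\ell>\ell_1$.

{\it Conclusion.} If $\Lambda\ge\sqrt p$, then
$Q\ge\log(1+\sqrt\Lambda)\ge\frac14\log p$, and (\ref{second}) suffices. If
$\Lambda<\sqrt p$, then $n\ge16\sqrt p$ by Condition \ref{cond}. So
$q=\lfloor\sqrt p\rfloor$ and $\log(eq/\Gamma^2)\ge\frac13\log p$. We then take
the larger of (\ref{first}) and (\ref{second}). \done

{\bf Proof of Corollary \ref{six.cor}.} Condition \ref{cond} holds with
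$\Lambda=p$. Since $M^2\le\Gamma^2\le p^{1/6}$, we have
$\log(1+\sqrt p/M^2)\asymp\log p$. The rate in Theorem \ref{best.thm} is thus
$1\wedge(\Gamma^2M^2\log p/n)$. Finally, $M=\phi^{-2}$ if $s\ge\phi^{-2}$, and
$M=\Gamma$ otherwise. \done

\subsection{Proof of the theorem in Section \ref{critical.sec}}

{\bf Proof of Theorem \ref{critical.thm}.} {\it Upper bound.} Fix
$0<\delta<\delta_0$ and let $L:=1/(1-\delta)$. By Theorem \ref{stretch.thm},
every $X\in\X$ has
$$\hat\phi^2(L,S)\ge1-\frac{(1-\delta_0)^2}{(1-\delta)^2}>0 .$$
Lemma \ref{dual.lem}(i) gives a certificate $u$ for $\sign(\beta_S^0)$ with
margin $\delta$ and $\|u\|_2^2={\cal O}(s)$. Apply Lemma \ref{basic.lem}, and
Lemma \ref{count.lem} with $\Sigma_0=\hat\Sigma$, $\eta=1/A$ and
$t=\ell\delta$. Uniformly in $X$ and $\beta^0$ we get
$$nR={\cal O}\bigl(s\log p+(n\wedge sp^{\theta-A^2\delta^2})\bigr).$$
Both upper bounds follow, as $\delta$ can be arbitrarily close to $\delta_0$.

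{\it Lower bound.} Let $A\delta_0<\sqrt\theta$ and fix
$0<\kappa<\gamma\wedge(\theta-A^2\delta_0^2)$. Choose $\delta\in(\delta_0,1)$
and $\rho$ with $A^2\delta^2<\rho<\theta-\kappa$. Then choose an integer $h\ge1$
with $\kappa+\rho/h<\gamma$. Let $q:=\lceil p^{\rho/h}\rceil$, let
$e_1,\dots,e_q$ be the standard basis of $\R^q$, and set
$$\U:=\{h^{-1/2}(\pm e_{j_1},\dots,\pm e_{j_h}):\ 1\le j_1,\dots,j_h\le q\}
\subset\R^{hq}.$$
Then $|\U|=(2q)^h=p^{\rho+o(1)}$. With independent standard normal $g_j$,
$$W(\U)=\sqrt h\ \EE\max_{j\le q}|g_j|\sim\sqrt{2\rho\log p}.$$

Take type I with this $\U$ and $\delta$, and with $a=s^{-1/4}$, $\tau=1$ and
$k=\lceil p^\kappa\rceil$. By Corollary \ref{sharp.cor},
$\hat\phi^2(S)\to1-(1-\delta)^2>\phi^2$. The number of columns, which bounds
$\Lmax(\hat\Sigma)$, is $p^{\kappa+\rho+o(1)}=o(p^\theta)$. The rank is
$p^{\kappa+\rho/h+o(1)}=o(n)$. Since $\gamma+\theta>1$, Lemma \ref{pad.lem}
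applies for large $p$.

Finally $b\to1$, so $\ell\delta/b\sim A\delta\sqrt{2\log p}$ and
$W(\U)-\ell\delta/b\to\infty$. By (\ref{noiseI}), $\sup_{\beta^0}nR\ge p^\kappa$
for large $p$. Let $\kappa$ increase to $\gamma\wedge(\theta-A^2\delta_0^2)$.
\done

\section*{References}

P.C. Bellec (2018). The noise barrier and the large signal bias of the Lasso and
other convex estimators. arXiv:1804.01230.

P.J. Bickel, Y. Ritov and A.B. Tsybakov (2009). Simultaneous analysis of Lasso
and Dantzig selector. {\it Annals of Statistics} 37, 1705--1732.

A.S. Dalalyan, M. Hebiri and J. Lederer (2017). On the prediction performance of
the Lasso. {\it Bernoulli} 23, 552--581.

J.-J. Fuchs (2004). On sparse representations in arbitrary redundant bases.
{\it IEEE Transactions on Information Theory} 50, 1341--1344.

A. Giannopoulos (1997). On some vector balancing problems. {\it Studia
Mathematica} 122, 225--234.

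A. Juditsky and A. Nemirovski (2011). On verifiable sufficient conditions for
sparse signal recovery via $\ell_1$ minimization. {\it Mathematical Programming}
127, 57--88.

G. Lecu\'e and Z. Shang (2026). Sharp convergence rate of the estimation error
of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.

S. Oymak and B. Hassibi (2016). Sharp MSE bounds for proximal denoising.
{\it Foundations of Computational Mathematics} 16, 965--1029.

G. Pisier (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey.
{\it S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

Z. \v Sid\'ak (1967). Rectangular confidence regions for the means of
multivariate normal distributions. {\it Journal of the American Statistical
Association} 62, 626--633.

M. Talagrand (1996). Transportation cost for Gaussian and other product
measures. {\it Geometric and Functional Analysis} 6, 587--600.

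S. van de Geer (2017). Some exercises with the Lasso and its compatibility
constant. arXiv:1701.03326.

S. van de Geer (2018). On tight bounds for the Lasso. arXiv:1804.00989.

S. van de Geer and P. B\"uhlmann (2009). On the conditions used to prove oracle
results for the Lasso. {\it Electronic Journal of Statistics} 3, 1360--1392.

Y. Zhang, M.J. Wainwright and M.I. Jordan (2017). Optimal prediction for sparse
linear models? Lower bounds for coordinate-separable M-estimators.
{\it Electronic Journal of Statistics} 11, 752--799.

\end{document}
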